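# COVA: Coverage-Guided Audits and the Minimax Label Cost of Well-Specified Test-Time Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed predictor receives labels for only a few examples, and receives them late. This paper determines how much is gained by choosing those examples. We assume that the target conditional is piecewise constant in time and belongs to a known class of dimension $V$. The input distribution may change adaptively in every round. On each piece it is dominated by an unknown measure, and the masses of these measures sum to at most a known $\kappa$. With $T$ rounds, $n$ expected labels, and delay $d$, COVA attains excess Brier risk
$$\widetilde O\big(\kappa V/n+\sqrt{\kappa V/T}+\kappa d/T\big).$$
With uniform audits it attains $\widetilde O(\sqrt{\kappa V/n}+\kappa d/T)$. For linear threshold heads and $2\le\kappa\le T/4$, each rate is minimax for its protocol up to one logarithmic factor. On sufficiently long streams, selection therefore reduces the cost of risk $\epsilon$ from about $\kappa V/\epsilon^2$ labels to about $\kappa V/\epsilon$. Between restarts, audit selection reads only unlabeled inputs. The guarantee needs no bound on a disagreement coefficient, star number, or eluder dimension. For a fixed noiseless target, we also determine which binary VC classes benefit from selection.

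## 1 Introduction

Feedback can repair a predictor only where it samples the input space. FORTA (Anonymous, 2026) makes this point for test-time adaptation with sparse delayed labels. Its two-world bound gives the error incurred before a uniform audit reaches a changed region. That paper notes two limits. Its calculation does not establish what is attainable for an unknown high-dimensional conditional, and it does not cover adaptive queries.

These limits leave the main design question open. How many labels does a changing stream require, and which ones should be requested? Stationary theory suggests that the choice matters little. For linear classifiers in two or more dimensions, active and passive learning both need about $1/\epsilon$ noiseless labels in the worst case (Hanneke & Yang, 2015).

Distribution shift changes the answer. We study streams whose conditional lies in the model class and changes at unknown times. A single quantity $\kappa$ measures the effective number of regimes. The analysis has three parts.

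First, uniform audits can lose the $1/n$ rate at $\kappa=2$, even with a fixed noiseless target. For linear threshold heads, no learner receiving such audits improves on $\sqrt{\kappa V/n}$. This includes learners that use pseudo-labels or mixtures of corrections.

Second, on long streams, selected audits restore the rate $\widetilde O(\kappa V/n)$ for every class of dimension $V$. COVA finds two models that are close on earlier audits and far apart on current inputs. It audits in proportion to their disagreement, and uses a separate uniform sample to detect conditional change. The guarantee allows label noise, delay, and adaptive inputs. For linear threshold heads, no audit policy improves it by more than a logarithmic factor.

Third, for a fixed noiseless binary target, the separation between $\epsilon^{-2}$ and $\epsilon^{-1}$ occurs exactly for VC classes of infinite Littlestone dimension.

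## 2 Related Work

**Feedback at test time.** Active test-time adaptation adds selected labels to model updates (Gui et al., 2024). Huzaifa et al. (2026) study when to spend a label budget and report harm from stale labels. Zhang et al. (2026) reserve labels to check whether old evidence remains valid. COVA's uniform sample has the same purpose. Zhou et al. (2026) give minimax recovery bounds for unlabeled streams under proxy alignment. Our bounds concern the choice and number of true labels.

**Learning under an unknown dominating measure.** Smoothed online learning bounds each input density relative to a base measure (Haghtalab et al., 2021; Block et al., 2022). The closest results do not require that measure to be known. Block et al. (2024) prove square-root cumulative error for well-specified empirical risk minimization. Blanchard (2025) obtains the nearly optimal regret $\widetilde O(\sqrt{\kappa VT})$ for VC classes, even without well-specification. Both receive all $T$ labels immediately. In the well-specified case, Theorem 5.1 attains cumulative Brier error $\widetilde O(\sqrt{\kappa VT})$ from only $\widetilde O(\sqrt{\kappa VT})$ undelayed labels.

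We borrow the rejection coupling and the hidden binary-search construction from this literature. The mass of a dominating measure is the coverability coefficient of Xie et al. (2023). Our split into well-covered and poorly covered inputs adapts their argument.

**Selective sampling.** Yang (2011) treats drifting marginals through a disagreement coefficient. Chen et al. (2021) improve on uniform queries for linear regression with hidden domains. Sekhari et al. (2023) allow adversarial inputs and bound queries through the eluder dimension. For linear threshold heads, the worst-case disagreement coefficient and the eluder dimension are unbounded. Hanneke & Yang (2021) study mistake–query tradeoffs for general classes with i.i.d. inputs. Maximizing disagreement between two models comes from domain-adaptation theory (Ben-David et al., 2010), and discrepancy has been used to select labels for a fixed target domain (de Mathelin et al., 2022). We bound the total cost of repeating such a selection along a changing stream.

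## 3 Problem: Choosing Sparse Delayed Feedback

The label set is finite. For vectors indexed by labels, write $|v|^2=\frac12\|v\|_2^2$, so the probability simplex has diameter one. The Brier loss is $\ell(p,y)=|p-\mathbf 1_y|^2$.

The learner knows a class $\mathcal F$ of maps from inputs to class distributions. The class has *dimension* $V\ge1$ if, for every probability measure $\mu$ and $0<\delta\le1$, it contains an $L_1(\mu)$ $\delta$-cover of size at most $(30/\delta)^V$. For binary labels, VC dimension or pseudo-dimension at most $V$ suffices (Haussler, 1995). Examples include linear threshold heads and logistic residual corrections on frozen features, with no bound on the weights. We make the usual assumptions that extrema are attained and measurable.

**Streams.** Rounds $1,\dots,T$, with $T\ge2$, form $S$ consecutive segments. Segment $i$ has a conditional $f_i\in\mathcal F$ and a measure $\nu_i$ of mass $\kappa_i$. These objects are fixed in advance and unknown. In segment $i$, the law $P_t$ of $X_t$ given the history satisfies $P_t\le\nu_i$. It may depend on earlier inputs, predictions, requests, and released labels. Write $f_t^*$ for the conditional in force at round $t$. Given the history, unreleased labels are independent, and $Y_s$ has law $f_s^*(X_s)$.

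The stream has *heterogeneity at most $\kappa$* if
$$\sum_{i=1}^S\kappa_i\le\kappa .$$
In particular, $S\le\kappa$. A segment that mixes $r$ fixed domains in changing proportions admits $\kappa_i=r$. So does a segment whose density ratio to the source is at most $r$. Nonrandom marginals with total-variation path length $\Gamma$ admit $\kappa_i\le1+\Gamma$.

**Audits.** In round $t$, the learner sees $X_t$ and predicts $p_t$. It may then request labels of current or earlier examples. Those labels arrive at the end of round $t+d$, where $d\ge0$. A policy has *budget* $n\in(0,T]$ if it requests at most $n$ labels in expectation on every admissible stream. It is *immediate* if it requests only the current label. *Uniform audits* request each current label independently with probability $n/T$. Every learner sees all inputs and knows $T,n,d,V,\kappa$.

The objective is the excess Brier risk
$$\mathcal R_T=\frac1T\,\mathbb E\sum_{t=1}^T|p_t-f_t^*(X_t)|^2 .$$
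For deterministic labels, the most probable predicted class has classification risk at most $4\mathcal R_T$.

## 4 COVA: Auditing What Earlier Labels Do Not Cover

### 4.1 Why select audits?

Suppose that an $\epsilon$ fraction of current inputs always comes from a new region. The stream can introduce about $\kappa/\epsilon$ such regions, and each can require $V$ labels. Uniform audits spend $1/\epsilon$ labels for every label that reaches the current region.

Auditing every uncertain input does not solve this problem. In a rich class, some pair of plausible models may disagree at each new input. COVA instead uses one pair for a whole window. That pair bounds the prediction error, and its disagreement also determines the label cost.

### 4.2 Coverage audits and restarts

For a function $g$ and a set of rounds $B$, write $g[B]=\sum_{s\in B}g(X_s)$. Define
$$\mathcal G=\{\,x\mapsto|f(x)-f'(x)|^2:\ f,f'\in\mathcal F\,\}.$$
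Set $\beta=c_0V\log T$ for a large absolute constant $c_0$. Divide time into windows $W_1,\dots,W_J$ of length $L=d+\lceil\sqrt{\beta T/\kappa}\rceil$, with a possibly shorter last window. Labels requested by the end of $W_j$ are available before $W_{j+2}$.

For an interval $I$ of windows, let $N(I)$ denote its *coverage audits* and $M(I)$ its *monitoring audits*. Let $U(I)=\sum_{j\in I}U_j$, with $U_j$ defined below. The algorithm has rates $\rho,b\in(0,1]$ and a restart index $a$, initially 1. Window $j$ has four steps.

1. **Test.** Set $a\leftarrow j$ if some $I=[k,j-2]$ with $a\le k\le j-2$ satisfies
$$\sum_{s\in M(I)}\ell(p_s,Y_s)-\min_{f\in\mathcal F}\sum_{s\in M(I)}\ell(f(X_s),Y_s)>3bU(I)+4\beta. \tag{1}$$
2. **Predict.** Put $N_j=N([a,j-2])$, which may be empty. Let $\hat f_j\in\mathcal F$ minimize Brier loss on $N_j$. Predict $p_t=\hat f_j(X_t)$ throughout $W_j$.
3. **Measure coverage.** At the end of the window, compute
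$$g_j\in\arg\max_{g\in\mathcal G_j}g[W_j],\qquad \mathcal G_j=\{g\in\mathcal G:g[N_j]\le2\beta\},\qquad U_j=g_j[W_j].$$
4. **Audit.** Independently make each $s\in W_j$ a coverage audit with probability $q_s=\rho g_j(X_s)$, and a monitoring audit with probability $b$.

The algorithm uses a least-squares oracle and the maximization oracle in Step 3. Labels influence the audit rule only through restarts.

### 4.3 Immediate and uniform variants

The *immediate variant* decides on each audit when the input arrives. Before window $j$, choose $\mathcal C_j\subseteq\mathcal G_j$ such that every $g\in\mathcal G_j$ has some $g'\in\mathcal C_j$ with $|g-g'|[W_1\cup\dots\cup W_{j-1}]\le1$. An empirical $1/(8T)$-cover of $\mathcal F$ gives $|\mathcal C_j|\le(240T)^{2V}\le e^\beta$.

At $t\in W_j$, give $g\in\mathcal C_j$ weight $\prod_{s\in W_j,\,s<t}(1+g(X_s))$. Let $\varphi_t$ be the weighted average of $\mathcal C_j$. Replace Step 4 by immediate coverage and monitoring audits with probabilities $q_t=\rho\varphi_t(X_t)$ and $b$. This variant enumerates a cover.

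The *uniform variant* uses each uniform audit in both roles, with $q_s=\rho=b=n/T$.

## 5 Analysis: Label Costs and Selection Gains

The first result bounds the risk of each variant. The second shows that the bounds are nearly unimprovable. A corollary then identifies the binary classes for which selection matters.

### 5.1 Why coverage audits suffice

**Theorem 5.1 (Risk with sparse delayed audits).** *Let $\mathcal F$ have dimension $V$. There are an absolute constant $C$ and choices of $\rho,b$ such that the following hold on every stream of Section 3 with heterogeneity at most $\kappa$.*

*(i) COVA and its immediate variant have budget $n$ and satisfy*
$$\mathcal R_T\le C\left(\frac{\kappa V\log T}{n}+\sqrt{\frac{\kappa V\log T}{T}}+\frac{\kappa d}{T}\right). \tag{2}$$

*(ii) The uniform variant satisfies*
$$\mathcal R_T\le C\left(\sqrt{\frac{\kappa V\log T}{n}}+\frac{\kappa d}{T}\right). \tag{3}$$

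**Why the method works.** If the conditional has not changed since the last restart, then $U_j$ bounds the error in window $j$ with high probability. Otherwise, test (1) limits how far the error can exceed these bounds. The expected number of coverage audits is $\rho\,\mathbb E\sum_jU_j$. Thus one sum controls both error and label cost.

Each $g_j$ is small on earlier audits, so it overlaps little with earlier maximizers. A measure of bounded mass cannot support many large functions with little overlap. This gives $\mathbb E\sum_jU_j=O(\kappa d+\sqrt{\kappa\beta T/\rho})$. The difficulty is that $g_j$ depends on the inputs on which it is evaluated. Lemma A.3 handles all sequences of maximizers at once. Appendix A.2 gives the proof.

### 5.2 Why uniform audits cannot match them

Let $\mathcal H_V$ consist of the rules $h_\theta(v,z)=\mathbf 1\{z>\theta_v\}$ on $\{1,\dots,V\}\times(0,1)$, with label zero at one additional input $x_0$. This class has VC dimension $V$. Its members are linear threshold heads on the features $(z\mathbf 1_v,\mathbf 1_v)\in\mathbb R^{2V}$, with $x_0$ mapped to zero.

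**Theorem 5.2 (Limits of selected and uniform feedback).** *Let $2\le\kappa\le T/4$ and $\mathcal F\supseteq\mathcal H_V$. There is an absolute $c>0$ such that every learner with budget $n$ has, on some stream of heterogeneity at most $\kappa$,*
$$\mathcal R_T\ge c\min\left\{1,\ \frac{\kappa V}{n}+\sqrt{\frac{\kappa V}{T}}+\frac{\kappa d}{T}\right\}. \tag{4}$$
*Every learner with uniform audits has, on some such stream,*
$$\mathcal R_T\ge c\min\left\{1,\ \sqrt{\frac{\kappa V}{n}}+\frac{\kappa d}{T}\right\}. \tag{5}$$
*The hard streams have one segment, independent inputs, and deterministic labels. Both bounds also hold with $V=1$ for every binary class of infinite Littlestone dimension.*

For linear threshold heads, reaching a small risk $\epsilon$ therefore requires a horizon of order $\kappa V/\epsilon^2+\kappa d/\epsilon$, whatever the budget. Given that horizon, uniform audits need about $\kappa V/\epsilon^2$ labels and selected audits need about $\kappa V/\epsilon$. These statements hold up to logarithmic factors. Appendix A.3 gives the proof.

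### 5.3 When selection changes the label cost

The *Littlestone dimension* of a binary class is the largest depth of a complete binary tree of inputs whose every label path is realized. Its *star number* is the largest $k$ for which there are inputs $x_1,\dots,x_k$ and members $h_0,\dots,h_k$ such that, on these inputs, $h_i$ differs from $h_0$ only at $x_i$.

**Corollary 5.3 (Three label regimes).** *Fix a binary VC class with at least two members, $\kappa\ge2$, and $d$. Consider one-segment streams of length $T=\lceil\epsilon^{-3}\rceil$. As $\epsilon\to0$, the budget needed for worst-case risk $\epsilon$ is as follows. Constants may depend on the class, $\kappa$, and $d$.*

| Littlestone dimension | Star number | Uniform audits | Selected audits |
|---|---|---|---|
| finite | finite | $\Theta(1/\epsilon)$ | $O(1)$ |
| finite | infinite | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| infinite | any | $\widetilde\Theta(1/\epsilon^2)$ | $\widetilde\Theta(1/\epsilon)$ |

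The first two rows follow from standard arguments, given in Appendix A.4. The last row is the new case. It includes thresholds, halfspaces, and decision stumps on real features. In particular, the logarithmic label cost of actively learning a threshold does not survive these shifts.

## 6 Conclusion

Unlabeled inputs cannot reveal an unrestricted conditional change, but they can reveal where earlier labels no longer determine the prediction. For well-specified streams of bounded heterogeneity, auditing those inputs gives the risk bound (2). For linear threshold heads this bound is minimax up to a logarithmic factor, and uniform audits need about $1/\epsilon$ times more labels.

The guarantee requires a piecewise constant conditional in the class and a known bound on heterogeneity. The optimization oracles may be computationally hard. The results do not cover misspecified models or macro-F1, and we report no experiments.

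## A Proofs and Supporting Analysis

### A.1 Concentration and overlap

Assume $\kappa\le T$ in this subsection. Put $\nu=\sum_i\nu_i$, so that $P_t\le\nu$ in every round. Write $P_t(g)=\int g\,dP_t$.

**Lemma A.1 (A fixed cover for the stream).** *There are a nonrandom $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|=O(V\log T)$ and a map $f\mapsto\bar f\in\mathcal F_0$ such that $\int|f-\bar f|\,d\nu\le1/T$. With probability at least $1-2/T$,*
$$\sup_{f\in\mathcal F}\sum_{t=1}^T|f(X_t)-\bar f(X_t)|=O(V\log T).$$

*Proof.* Let $\mu$ be $\nu$ normalized, and put $m=T\lceil2\kappa\log T\rceil$. Take $\mathcal F_0$ to be a $1/m$-cover in $L_1(\mu)$. This gives the deterministic claims.

Generate $X_t$ by drawing independent proposals from $\mu$ and accepting each with probability $dP_t/d\nu$. The first accepted proposal has law $P_t$. Each attempt succeeds with probability at least $1/\kappa$. Except with probability $1/T$, every round succeeds within $m/T$ attempts. The inputs then occupy distinct positions in an i.i.d. sample $Z_1,\dots,Z_m$ from $\mu$.

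Let $Z'$ be an independent copy of this sample. Each residual $r=|f-\bar f|$ has $\sum_lr(Z_l')\le2$ with probability at least $1/2$. Therefore
$$\Pr\Big(\sup_r\sum_lr(Z_l)\ge u\Big)\le2\Pr\Big(\exists r:\ \sum_lr(Z_l)\ge u,\ \sum_lr(Z_l')\le2\Big).$$
Condition on the unordered pairs $\{Z_l,Z_l'\}$. On these $2m$ points, the residuals have a $[0,1]$-valued cover with total absolute error at most one and size at most $(120m)^{2V}$. On the last event, some cover element $\tilde r$ satisfies $\sum_l(\tilde r(Z_l)-3\tilde r(Z_l'))\ge u-10$.

The order within each pair is a fair coin. For $x,y\in[0,1]$,
$$\tfrac12\big(e^{(x-3y)/2}+e^{(y-3x)/2}\big)=e^{-(x+y)/2}\cosh(x-y)\le1.$$
Markov's inequality bounds the original probability by $2(120m)^{2V}e^{-(u-10)/2}$. This is at most $1/T$ for some $u=O(V\log T)$. □

We use one standard martingale bound. If $\xi_s\in[0,1]$ are adapted with conditional means $m_s$, then with probability at least $1-2e^{-z}$,
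$$\sum\xi_s\le2\sum m_s+z,\qquad \sum m_s\le2\sum\xi_s+2z. \tag{6}$$
Indeed, $\exp\sum(\xi_s-2m_s)$ and $\exp\sum(m_s/2-\xi_s)$ are supermartingales.

Define
$$e_s(v)=|v-f_s^*(X_s)|^2,\qquad \zeta_s(v)=\ell(v,Y_s)-\ell(f_s^*(X_s),Y_s).$$
A sum over $s\in I$ ranges over the rounds in the windows of $I$. Put $E(I)=\sum_{s\in I}e_s(p_s)$.

**Lemma A.2 (Audit concentration).** *For large enough $c_0$, with probability $1-O(1/T)$, the following hold for every interval $I$ of windows.*

*(a) Let $B$ be $N(I)$ or $M(I)$. Let $v_s=p_s$ for all $s$, or $v_s=f(X_s)$ for any one $f\in\mathcal F$. Then*
$$\tfrac12\sum_{B}e_s(v_s)-\beta\le\sum_B\zeta_s(v_s)\le\tfrac32\sum_Be_s(v_s)+\beta.$$

*(b) Both $\sum_{M(I)}e_s(p_s)\le2bE(I)+\beta$ and $bE(I)\le2\sum_{M(I)}e_s(p_s)+\beta$.*

*(c) Every $g\in\mathcal G$ satisfies $\sum_{s\in I}q_sg(X_s)\le2g[N(I)]+\beta$. For the immediate variant, the same bound holds for $\rho\sum_{s\in I}P_s(\varphi_sg)$.*

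*Proof.* First restrict $f$, and the pair defining $g$, to $\mathcal F_0$.

For (a), reveal audited labels in release order, continuing past the horizon if necessary. Membership in $B$ and the value $v_s$ are fixed before $Y_s$ is revealed. In the inner product of $|\cdot|$,
$$\zeta_s(v_s)-e_s(v_s)=2\langle v_s-f_s^*(X_s),\ f_s^*(X_s)-\mathbf 1_{Y_s}\rangle .$$
This variable is conditionally centered, and its range has length at most $2\sqrt{e_s(v_s)}$. Hoeffding's lemma makes $\exp\sum_B(\zeta_s-\frac32e_s)$ and $\exp\sum_B(\frac12e_s-\zeta_s)$ supermartingales. Apply Markov's inequality.

For (b) and (c), apply (6) to the audit indicators multiplied by $e_s(p_s)$ or $g(X_s)$. Condition on the history just before each audit coin. For the last claim in (c), condition instead just before $X_s$ is drawn, when $\varphi_s$ is already fixed.

A union bound over intervals and cover elements costs $z=O(V\log T)$. Squared distances in the simplex are 2-Lipschitz in each argument. By Lemma A.1, passing from $\mathcal F_0$ to $\mathcal F$ changes every empirical sum by $O(V\log T)$ and the sum involving $P_s$ by $O(1)$. □

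The next lemma applies to functions chosen after the entire stream is seen. Let $\mathcal G'=\{|g-g'|:g,g'\in\mathcal G\}$. It contains $\mathcal G$, since $0\in\mathcal G$.

**Lemma A.3 (Persistent disagreement forces overlap).** *Fix $\lambda\ge1$. For large enough $c_0$, with probability $1-O(1/T)$, every interval $I$ of windows contained in a segment $i$ and every sequence $(g_j)_{j\in I}$ in $\mathcal G'$ satisfy*
$$\sum_{j\in I}g_j[W_j]\le\frac1\lambda\sum_{j\in I}\ \sum_{k\in I,\,k\le j-2}(g_kg_j)[W_k]+6\kappa_iL\lambda+|I|\beta. \tag{7}$$

*Proof.* Put $\Phi_k=\sum_{j\in I,\,j\ge k+2}g_j$ and $\psi_k=g_k(1-\Phi_k/\lambda)_+$. Then $g_k\le g_k\Phi_k/\lambda+\psi_k$. The first part gives the double sum in (7). It remains to bound $\Psi=\sum_k\psi_k[W_k]$.

Fix $x$, and let $k_0$ be the first index with $\Phi_{k_0}(x)<\lambda$. Earlier indices have $\psi_k(x)=0$. Hence
$$\sum_k\psi_k(x)\le\sum_{k\ge k_0}g_k(x)\le2+\Phi_{k_0}(x)\le3\lambda .$$
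For a nonrandom sequence $(g_j)$, the conditional means of the terms of $\Psi$ therefore sum to at most
$$L\int\sum_k\psi_k\,d\nu_i\le3\kappa_iL\lambda.$$
At most $|\mathcal F_0|^{4|I|}$ sequences are built from $\mathcal F_0$. By (6) and a union bound, all of them satisfy $\Psi\le6\kappa_iL\lambda+O(|I|V\log T)$, simultaneously for all $I$.

For an arbitrary sequence, replace each $g_j$ in turn by its counterpart $\bar g_j$ built from $\mathcal F_0$. Each term $\psi_k(X_s)$ is 1-Lipschitz in $g_j(X_s)$, because $\lambda\ge1$. One replacement changes $\Psi$ by at most $\sum_{s\le T}|g_j-\bar g_j|(X_s)$. This is $O(V\log T)$ by Lemma A.1, and there are $|I|$ replacements. □

### A.2 Proof of Theorem 5.1: risk and audit cost

Put
$$\epsilon=\frac{\kappa\beta}{n}+\sqrt{\frac{\kappa\beta}{T}}+\frac{\kappa d}{T}.$$
Risk is at most one. If $\epsilon>1$, both claims are therefore trivial, with $\rho=b=n/(2T)$ in part (i). Assume $\epsilon\le1$. The definition of $L$ gives
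$$JL=O(T),\qquad \kappa L+J\beta=O\big(\kappa d+\sqrt{\kappa\beta T}\big). \tag{8}$$
Work on the events of Lemmas A.2 and A.3. The latter is used for $\lambda=1$ and for one further deterministic value. Failure of these events contributes $O(1)$ to each expected sum below. Steps 1 and 2 apply to all three variants.

**Step 1: restarts require a conditional change.** Suppose that windows $a,\dots,j-2$ lie in segment $i$. Fix one of them, $k$. The fit $\hat f_k$ has no larger loss than $f_i$ on $N_k$. Lemma A.2(a) gives $|\hat f_k-f_i|^2[N_k]\le2\beta$. Thus $|\hat f_k-f_i|^2\in\mathcal G_k$, and $E(\{k\})\le U_k$.

For an interval $I$ tested at window $j$ and any $f\in\mathcal F$, parts (a) and (b) give
$$\sum_{M(I)}\big(\zeta_s(p_s)-\zeta_s(f(X_s))\big)\le\tfrac32\big(2bE(I)+\beta\big)+2\beta\le3bU(I)+4\beta .$$
No restart occurs.

Call a maximal interval of windows with the same restart index a *phase*. A segment meets at most two phases. Otherwise a middle phase would lie inside the segment and end in a restart.

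A *run* is a nonempty set consisting of all windows of one phase that lie inside one segment. There are at most $2S$ runs, and their segment masses sum to at most $2\kappa$. Windows outside the runs straddle a segment boundary. They contain at most $SL$ rounds.

**Step 2: coverage controls error.** Let $[k,m]$ be a run in segment $i$ with $m\ge k+2$. No restart occurred at window $m$, so (1) failed for $I=[k,m-2]$. Comparing with $f_i$ and applying Lemma A.2(a),
$$\tfrac12\sum_{M(I)}e_s(p_s)-\beta\le3bU(I)+4\beta .$$
Part (b) gives $E(I)\le12U(I)+21\beta/b$. This holds even if the fit still uses labels from an earlier segment.

Charge error one to every round in the last two windows of a run, and to every round outside the runs. Then
$$\sum_te_t(p_t)\le12\sum_jU_j+\frac{42S\beta}{b}+5SL. \tag{9}$$

**Step 3: total disagreement.** Consider COVA or its uniform variant. Both have $q_s\ge\rho g_k(X_s)$ for $s\in W_k$. Let $j$ belong to a run $I$. The coverage audits from windows $k\in I$ with $k\le j-2$ belong to $N_j$. Since $g_j[N_j]\le2\beta$, Lemma A.2(c) gives
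$$\sum_{k\in I,\,k\le j-2}(g_kg_j)[W_k]\le5\beta/\rho .$$
Apply (7) to each run and add the remaining windows:
$$\sum_jU_j\le\frac{5J\beta}{\rho\lambda}+12\kappa L\lambda+J\beta+SL .$$
Take $\lambda=\max\{1,\sqrt{J\beta/(\rho\kappa L)}\}$. By (8), for an absolute constant $C_0$,
$$\mathbb E\sum_jU_j\le C_0\big(\kappa d+\sqrt{\kappa\beta T/\rho}\big). \tag{10}$$
COVA makes $\rho\,\mathbb E\sum_jU_j$ coverage audits in expectation.

**Step 4: the immediate variant.** We show that the bound in (10), with a larger $C_0$, holds for both $\sum_t\varphi_t(X_t)$ and $\sum_jU_j$.

Fix a run in segment $i$, and put $u_s=\varphi_s\,dP_s/d\nu_i\in[0,1]$. For $t\in W_j$ in this run, let $w_t$ be the sum of $u_s$ over the rounds of the run in windows up to $j-2$. The function $\varphi_t$ is an average of members of $\mathcal G_j$. Lemma A.2(c) therefore gives
$$\int\varphi_tw_t\,d\nu_i\le5\beta/\rho .$$
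For $\theta>0$, it follows that $P_t(\varphi_t\mathbf 1\{w_t>\theta\})\le5\beta/(\rho\theta)$.

For each $x$, we also have $\sum_tu_t(x)\mathbf 1\{w_t(x)\le\theta\}\le\theta+2L$ within the run. To see this, take the last $t$ with $w_t(x)\le\theta$. Every term up to $t$ is included in $w_t(x)$ or lies in the two most recent windows.

Integrate, sum over runs, and add the remaining rounds:
$$\sum_tP_t(\varphi_t)\le2\kappa(\theta+2L)+\frac{5\beta T}{\rho\theta}+SL .$$
Choose $\theta=\sqrt{\beta T/(\rho\kappa)}$. Since $\mathbb E\varphi_t(X_t)=\mathbb EP_t(\varphi_t)$, the first claim follows. The expected number of coverage audits is $\rho\,\mathbb E\sum_t\varphi_t(X_t)$.

For the second claim, let $g_j'\in\mathcal C_j$ approximate $g_j$ on earlier inputs, and put $r_j=|g_j-g_j'|$. In round $t$, the total weight of $\mathcal C_j$ is multiplied by $1+\varphi_t(X_t)$. The final weight of $g_j'$ is at least $2^{g_j'[W_j]}$. Taking logarithms gives
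$$U_j\le2\sum_{t\in W_j}\varphi_t(X_t)+2\beta+r_j[W_j].$$
Each $r_j\in\mathcal G'$ sums to at most one over all earlier windows. Lemma A.3 with $\lambda=1$ thus gives $\sum_jr_j[W_j]=O(\kappa L+J\beta)$. Together with (8), this proves the second claim.

**Step 5: rates.** For part (i), take
$$b=\frac n{2T},\qquad\rho=\frac{\kappa\beta}{c_1^2\epsilon^2T}\le1,$$
where $c_1\ge1$ is an absolute constant. The right side of (10) is at most $C_0(1+c_1)\epsilon T$. Because $\epsilon\ge\kappa\beta/n$, the expected number of coverage audits is at most $C_0(1+c_1)n/c_1^2$. Choose $c_1$ so that this is at most $n/2$. Monitoring uses another $n/2$ audits in expectation. Equations (8)–(10) and $S\le\kappa$ give $\mathcal R_T=O(\epsilon)$, which is (2).

For part (ii), substitute $\rho=b=n/T$ in (9) and (10). Since $\kappa\beta\le n\le T$, this gives (3). □

### A.3 Proof of Theorem 5.2: feedback availability

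**Construction.** Fix an integer $1\le H\le T$, and put $\alpha=\min\{1,(\kappa-1)/H\}$. Choose each $\theta_v$ independently and uniformly among the midpoints of the $2^H$ dyadic intervals of length $2^{-H}$. For $j\le H$, let $x_{jv}=(v,z_{jv})$, where $z_{jv}$ is the midpoint of the dyadic interval of length $2^{-(j-1)}$ containing $\theta_v$.

These $HV$ points are distinct. The location of $x_{jv}$ depends only on the first $j-1$ binary digits of $\theta_v$. Its label is determined by digit $j$.

Use $H$ epochs of $\lfloor T/H\rfloor$ rounds. In epoch $j$, draw inputs independently from
$$(1-\alpha)\delta_{x_0}+\frac\alpha V\sum_v\delta_{x_{jv}} .$$
Show $x_0$ in any remaining rounds. The measure $\delta_{x_0}+(\alpha/V)\sum_{j,v}\delta_{x_{jv}}$ dominates all marginals and has mass $1+\alpha H\le\kappa$.

**Error before a release.** Let $a_{jv}$ be the probability that a label of $x_{jv}$ is released before the last prediction of epoch $j$. Within that epoch, flipping digit $j$ of $\theta_v$ leaves the observed history unchanged until such a release. The label is therefore conditionally fair, and any prediction at this point has expected squared error at least $1/4$.

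In each round of its epoch, the point appears with probability $\alpha/V$, independently of the past. Averaging over $\theta$ gives
$$\mathbb E_\theta\mathcal R_T\ge\frac{\lfloor T/H\rfloor}{T}\cdot\frac{\alpha}{4V}\sum_{j,v}(1-a_{jv}).$$
If the average of the $a_{jv}$ is at most $1/2$, some $\theta$ consequently has
$$\mathcal R_T\ge\frac{\alpha}{16}\ge\frac1{16}\min\Big\{1,\frac{\kappa}{2H}\Big\}. \tag{11}$$

**Four choices of $H$.**

1. *Uniform audits.* A union bound gives $a_{jv}\le\alpha n/(HV)\le\kappa n/(H^2V)$. Take $H=\lceil\sqrt{2\kappa n/V}\rceil$, which is at most $T$ because $\kappa\le T/4$. Then (11) is $\Omega(\min\{1,\sqrt{\kappa V/n}\})$.
2. *Finite horizon.* Under any policy, a point must occur before it is audited. The same calculation with $T$ in place of $n$ gives $\Omega(\min\{1,\sqrt{\kappa V/T}\})$.
3. *Finite budget.* Every policy has $\sum_{j,v}a_{jv}\le n$. Taking $H=\lceil2n/V\rceil$ gives $\Omega(\min\{1,\kappa V/n\})$. If this $H$ exceeds $T$, then $n>T/2$, and the preceding case already gives the bound.
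4. *Delay.* Take $H=\lceil T/(d+1)\rceil$. Each epoch has at most $d+1$ rounds, so every $a_{jv}$ is zero. This gives $\Omega(\min\{1,\kappa d/T\})$.

The largest of cases 2–4 proves (4). The larger of cases 1 and 4 proves (5).

For a class of infinite Littlestone dimension, take a shattered tree of depth $H+1$. Use its root as $x_0$, with label zero. Follow a uniformly random path below that edge, and use its successive nodes as $x_{11},\dots,x_{H1}$. Some member of the class realizes the path. The argument applies with $V=1$. □

**Scope.** The construction uses exponentially fine thresholds. A large class is needed against a learner that can enumerate it, since a finite class has Littlestone dimension at most $\log_2|\mathcal F|$.

It is not needed against a learner that knows the class only through its restrictions to observed inputs. For each hard stream, keep one threshold in every gap between the $H$ points of each coordinate, including the true threshold. This subclass has at most $(T+1)^V$ members and the same restrictions as $\mathcal H_V$. Such a learner behaves identically on the two classes, so the lower bounds persist.

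### A.4 Proof of Corollary 5.3: the three regimes

**Infinite Littlestone dimension.** Theorems 5.1 and 5.2 give the last row. At $T=\lceil\epsilon^{-3}\rceil$, the terms that do not involve $n$ are $o(\epsilon)$.

**Uniform audits with finite Littlestone dimension $D$.** Run the standard optimal algorithm of Littlestone (1988). Update it only on a released example that its current predictor misclassifies. There are at most $D$ updates. Each predictor makes at most $T/n$ expected mistakes until one is audited, and at most $d$ more before it is replaced. The risk is at most $(D+1)(1/n+d/T)$.

Conversely, repeatedly show a point on which two class members differ, and choose between them fairly. Whenever $t-1\le T/(2n)$, no earlier audit has occurred with probability at least $1/2$. The risk is $\Omega(\min\{1,1/n\})$.

**Infinite star number.** Use the uniform marginal on $k=\lceil2n\rceil$ star points. Under $h_0$, some $x_i$ is ever audited with probability at most $1/2$. Until it is audited, the histories under $h_0$ and $h_i$ can be coupled to agree. The two squared errors of a common prediction at $x_i$ sum to at least $1/2$. One of the two risks is therefore at least $1/(8k)$. With the preceding upper bound, this proves the second row.

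**Both parameters finite.** The eluder dimension relative to a target is the largest length of an input sequence in which, at each position, some class member agrees with the target on all earlier inputs and disagrees on the current one. Li et al. (2022) show that it is at most exponential in the larger of the star number and the threshold dimension. Binary search bounds the threshold dimension exponentially in the Littlestone dimension. The eluder dimension is thus at most some finite $D'$ for every target.

Predict with any member consistent with the released labels. Audit an input when consistent members disagree on it and no request is pending. The audited inputs form an eluder sequence, so there are at most $D'$ of them. Every mistake occurs at an audit or within the next $d$ rounds. The risk is at most $D'(d+1)/T=o(\epsilon)$. □
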